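# Audited Cauchy-Score Bandits: Sharper Regret in Linear Memory with Unknown Scale and Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with $K$ arms, Cauchy noise of scale $\gamma_\star$, and adaptive contexts that excite every direction with condition number $\kappa$. Given $\kappa$, the Direct-Cauchy-UCB policy of Anonymous [2026] keeps $\mathcal O(d)$ numbers per arm, and its best-tuned regret bound has leading term $(B+\gamma_\star)\kappa\sqrt{KT\log(KT/\delta)}$, where $B$ is the signal range. We give a policy with the same order of memory that knows neither $\kappa$ nor $\gamma_\star$ and has leading term

$$\gamma_\star\sqrt{KT\big(\kappa K\log(1+\kappa/K)+\kappa\log K+\log(1/\delta)\big)}.$$

This removes $\log T$ and $B$, separates the confidence level from $\kappa$, and improves $\kappa$ to $\sqrt{\kappa\log\kappa}$ for boundedly many arms. For $K\ge\kappa^2$, $\kappa$ above a numerical constant, and long horizons, we prove a lower bound that matches up to a numerical factor and applies to policies with unlimited memory. The policy adapts to the excitation through a streaming test of the smallest Gram eigenvalue that stores one complex vector.

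## 1 Introduction

A learner faces $K\ge2$ arms for $T$ rounds. At round $t$ it sees contexts $y_{1,t},\dots,y_{K,t}\in\mathbb R^d$, plays $k_t$, and receives

$$r_t=y_{k_t,t}^\top\theta_{k_t}+\xi_t,\qquad \xi_t\sim\mathrm{Cauchy}(0,\gamma_\star).$$

The rewards are not integrable, so policies are compared through the *location regret*

$$R_{\rm loc}(T)=\sum_{t=1}^T\Big(\max_k y_{k,t}^\top\theta_k-y_{k_t,t}^\top\theta_{k_t}\Big).$$

Suppose $\|\theta_k\|\le S$ and $\|y_{k,t}\|\le L$, and that the pulled contexts have conditional second moment at least $\mu$ in each direction. Put $B=2LS$ and $\kappa=L^2/\mu$. The main theorem of Anonymous [2026, Theorem 1, Eq. (17)] concerns a policy with $\mathcal O(d)$ state per arm. At the best score scale, its leading term has order

$$(B+\gamma_\star)\,\kappa\sqrt{KT\log(KT/\delta)}.\tag{1}$$

That policy needs $\mu$ and information about $\gamma_\star$. The accompanying lower bound has order $\gamma_\star\sqrt{KT}$. We improve both sides, in terms of

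$$\Psi(x)=xK\log(1+x/K)+x\log K\ \le\ x^2+x\log K .$$

- **A smaller upper bound.** With $\mathcal O(d)$ state per arm, we replace (1) by $\gamma_\star\sqrt{KT(\Psi(\kappa)+\log(1/\delta))}$ (Theorem 1).
- **Less prior knowledge.** The policy receives no bound on $\mu$ or $\gamma_\star$. This is useful because $\mu$ describes the contexts that the policy selects and is hard to certify in advance.
- **Windowed excitation.** Excitation need only hold in expectation over $w$ pulls, and the leading term does not involve $w$. The corresponding bound of Anonymous [2026, Theorem 8] carries a factor $\sqrt w$.
- **A matching lower bound.** For $K\ge\kappa^2$, the leading term is optimal jointly in $\gamma_\star,\kappa,K,T$ and $\delta$ (Theorem 2).

### 1.1 Related work

The model, the Cauchy-score update and its drift identity come from Anonymous [2026]. Zhong et al. [2021] treat noise without a mean by repeating actions. Ellipsoidal methods dispense with excitation but store a matrix, and were developed under sub-Gaussian or moment assumptions [Abbasi-Yadkori et al., 2011, Wang et al., 2025]. Shen et al. [2026] obtain square-root regret from gradient updates with conditionally sub-Gaussian contexts and noise.

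For Gaussian noise, a shared parameter and adaptive action sets, Jin [2026] establishes the rate $K^{1/4}\sqrt{dT}$ up to logarithms when $K\le d$, using an algorithm that is not polynomial-time. Our first lower-bound construction borrows his idea of hiding a good action among Gaussian posterior samples. We adapt it to separate arm parameters, Cauchy noise, and contexts that are exciting under every policy.

Several components of our policy are established. Inverse gap weighting is due to Abe and Long [1999], and its analysis through regression error to Foster and Rakhlin [2020]. Calibrating bonuses around $T/K$ pulls follows Audibert and Bubeck [2009]. Doubling epochs follow Hazan and Kale [2014], and an initial geometric decay of the step size appears in online quantile regression [Shen et al., 2024]. Our eigenvalue test resembles the iteration of Oja [1982], with a random complex step that lets us apply an inequality of Sutter et al. [2017].

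**Paper organization.** Section 2 fixes the assumptions, Section 3 defines the policy, and Section 4 states the results. Section 5 discusses their limits. Appendices A and B contain the proofs.

## 2 Problem Setting

By rescaling we take $L=1$, so $\|\theta_k\|\le B/2$. The environment chooses contexts using the parameters, past contexts, actions and rewards, and its own randomness. It does not see the learner's private random variables. Given everything determined before the reward, including $k_t$, the noise $\xi_t$ is $\mathrm{Cauchy}(0,\gamma_\star)$.

Write $y_{k,(\tau)}$ for the context at the $\tau$-th pull of arm $k$. Let $\mathcal F_{k,\tau}$ be generated by the contexts and rewards of its first $\tau$ pulls. To define these for every $\tau$, continue after round $T$ by playing the arms in turn.

**Assumption 1 (Excitation).** *For some integer $w\ge1$ and some $\kappa\ge1$, every $k$, $\tau$ and $\mathcal F_{k,\tau}$-measurable $v$ satisfy*

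$$\sum_{j=1}^w\mathbb E\big[(y_{k,(\tau+j)}^\top v)^2\mid\mathcal F_{k,\tau}\big]\ge\frac w\kappa\|v\|^2 .$$

This is the weakest of the three excitation conditions in Anonymous [2026]. The case $w=1$ is the hypothesis of that paper's main theorem.

## 3 The Audited Cauchy Policy

The policy proceeds in *runs*, each with a guess $\hat\kappa\in\{1,2,4,\dots\}$. Define

$$D=\lceil\log(ed)\rceil,\qquad \ell=\lceil\log(KT/\delta)\rceil,\qquad m=\hat\kappa wD,\qquad n_0=10^8\hat\kappa m\ell .$$

**Epochs.** Each arm has an iterate $z_k\in\mathbb R^d$. An *epoch* at scale $\sigma$ consists of $n\ge n_0$ consecutive pulls of one arm, where $m$ divides $n$. After each pull, with context $y$ and reward $r$, set

$$z_k\leftarrow z_k-\eta\sigma\,\varphi\!\Big(\frac{y^\top z_k-r}{\sigma}\Big)y,\qquad \varphi(x)=\frac{2x}{1+x^2},\qquad \eta=\frac{112\hat\kappa}{n}.\tag{2}$$

**Audit.** Divide the epoch into *windows* of $m$ pulls. At the start of each window draw a fresh private seed $(\zeta,v)$. Here $\zeta$ has density $\frac\pi2(1+\cosh\pi\zeta)^{-1}$, and $v$ is independent and uniform on the unit sphere of $\mathbb C^d$. At each pull set

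$$v\leftarrow\exp\Big(-\frac{1+\mathrm i\zeta}{4w}\,yy^\top\Big)v.\tag{3}$$

The window *passes* if it ends with $\|v\|\le e^{-16D}$. A completed epoch is *accepted* if at least three quarters of its windows pass, and *rejected* otherwise.

**Scale test.** $\mathrm{Test}(x)$ plays arm 1 for $n_0$ rounds without updating. It passes if at least two thirds of the residuals satisfy $|r-y^\top z_1|\le x$.

**Selection rule.** For $j\ge0$ let

$$n_j=2^jn_0,\qquad \rho_j=\frac{Kn_j}T,\qquad b_j=8^{-j/2}+3000\sqrt{\frac{K\Psi(\hat\kappa)}T}\max\{1,\rho_j^{-3/4}\},\qquad \lambda=\sqrt{\frac{\Psi(\hat\kappa)}{KT}} .$$

An arm in its epoch number $j$ has index $f_k$, equal to $y_{k,t}^\top z_k+\sigma b_j$ clipped to $[-B/2,B/2]$. Let $k^\circ$ maximize the index. Play each $k\ne k^\circ$ with probability

$$p_k=\frac1{K+(f_{k^\circ}-f_k)/(\lambda\sigma)},\tag{4}$$

and play $k^\circ$ with the remaining probability.

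**Algorithm 1: Audited-Cauchy.** *Inputs:* $T,\delta,B,w$.

1. Take the least guess $\hat\kappa$ with $\Psi(\hat\kappa)\ge\log(1/\delta)$.
2. *Start a run.* Set all $z_k=0$ and $\sigma=2B$. While $\mathrm{Test}(\sigma)$ fails, double $\sigma$.
3. *Warm-up.* Play one epoch of length $n_0$ on each arm in turn. If $\mathrm{Test}(\sigma/2)$ then passes, halve $\sigma$ and repeat this step.
4. *Main phase.* Keep $\sigma$ fixed and select arms by (4). Each arm goes through epochs of lengths $n_0,n_1,\dots$.
5. As soon as any epoch is rejected, double $\hat\kappa$ and return to step 2.

**Computational footprint.** An arm stores $z_k$, $v$ and a constant number of scalars. The exponential in (3) is a rank-one modification of the identity. Each index evaluation and each update therefore costs $\mathcal O(d)$ operations.

## 4 Main Theoretical Results

**The structure of the argument.** Within an epoch, the error stays controlled without excitation. Excitation is needed only to contract the error between epochs, and the audit checks for it at those times. The bonuses are too small to be valid confidence radii throughout. We instead bound the total squared amount by which they fail, and rule (4) converts that quantity into regret. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants only.

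### 4.1 Core guarantees

**Lemma 1 (Score drift; Anonymous, 2026, Lemma 1).** *We have $|\varphi|\le1$. If $\xi\sim\mathrm{Cauchy}(0,\gamma)$, then $\mathbb E\varphi(u-\xi)=2u/(u^2+(1+\gamma)^2)$ for every $u\in\mathbb R$.*

Call a window *rich* if its contexts satisfy $\lambda_{\min}(\sum yy^\top)\ge2wD=2m/\hat\kappa$. Call an epoch rich if at least half of its windows are rich.

**Lemma 2 (One-vector audit).** *Suppose the seed is independent of the arm's observations through the end of the window.*

*(i) Given the contexts, a window that is not rich passes with probability at most $1/16$.*

*(ii) Under Assumption 1, if $\hat\kappa\ge640\kappa$, the window fails with probability at most $1/16$, conditionally on the arm's history before it.*

Proof in Appendix A.1.

**Proposition 1 (Regret of one run).** *Let $\delta\in(0,1/2]$ and $J_\star=1+|\log(B/\gamma_\star)|$. With no excitation assumption, with probability at least $1-\delta/2$, every run has regret*

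$$\lesssim\ \gamma_\star\sqrt{KT\,\Psi(\hat\kappa)}+K(B+\gamma_\star)\,n_0J_\star .$$

Proof in Appendices A.2–A.5.

**Theorem 1 (Location regret).** *Let $\delta\in(0,1/2]$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_{\rm loc}(T)\ \lesssim\ \gamma_\star\sqrt{KT\Big(\kappa K\log\big(1+\tfrac\kappa K\big)+\kappa\log K+\log\tfrac1\delta\Big)}+C_{\rm in}K\log\frac{KT}\delta,$$

*where $C_{\rm in}=(B+\gamma_\star)\,w\,(\kappa+\log(1/\delta))^2J_\star\log(ed)$.*

Proof in Appendix A.6.

### 4.2 Optimality

**Theorem 2 (Lower bound).** *There are numerical constants $c,C>0$ with the following property. Fix $K\ge2$, $\kappa\ge C$, $0<\delta\le1/200$ and $S,\gamma_\star>0$, and let $d=1+\lfloor\kappa/2000\rfloor$. For all sufficiently large $T$, every policy has an instance on which, with probability greater than $\delta$,*

$$R_{\rm loc}(T)\ge c\,\gamma_\star\sqrt{KT\Big(\kappa\min\{\kappa,\sqrt K\}+\kappa\log K+\log\tfrac1\delta\Big)} .$$

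*The instance satisfies Assumption 1 with $w=1$ under every policy.*

Proof in Appendix B.

In this setting, when $K\ge\kappa^2$ and $T$ is large, the minimax $(1-\delta)$-quantile of the regret therefore has order

$$\gamma_\star\sqrt{KT\big(\kappa^2+\kappa\log K+\log(1/\delta)\big)} .$$

Neither unlimited memory nor knowledge of $\kappa$ and $\gamma_\star$ improves this order.

## 5 Limitations

For $K<\kappa^2$ our bounds need not match. The ratio of their leading terms is $\mathcal O(\sqrt{\log\kappa})$ for bounded $K$ and is always $\mathcal O(\kappa^{1/4})$. The lower bound takes $d$ proportional to $\kappa$, so it leaves room for better rates when $d\ll\kappa$.

As in Anonymous [2026], Assumption 1 concerns the contexts pulled by the policy being analysed. Our initialization term has additional logarithmic factors in $d$ and $1/\delta$. The numerical constants are very conservative, and we make no empirical claims.

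## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Anonymous. Direct contextual UCB under exact Cauchy noise. Manuscript, 2026.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.
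- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.
- Y. Shen, D. Xia, and W.-X. Zhou. Online quantile regression. arXiv:2402.04602, 2024.
- Y. Shen, Y. Zhang, and W.-X. Zhou. SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371, 2026.
- D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.
- J. Wang, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. *ICML*, 2025.
- H. Zhong, J. Huang, L. Yang, and L. Wang. Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*, 2021.

## A Upper-Bound Proofs

### A.1 Proof of Lemma 2

Put $\alpha=1/(4w)$.

(i) For Hermitian matrices $H_1,\dots,H_m$ and $\zeta$ distributed as in the audit, Sutter et al. [2017, Corollary 3.3] prove

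$$\log\Big\|\exp\sum_sH_s\Big\|\le\mathbb E_\zeta\log\Big\|\prod_s\exp\big((1+\mathrm i\zeta)H_s\big)\Big\|$$

for every Schatten $p$-norm. Letting $p\to\infty$ gives the operator norm. Take $H_s=-\alpha y_sy_s^\top$, and let $P$ be the product applied during the window. Then

$$\mathbb E[-\log\|P\|]\le\alpha\lambda_{\min}\Big(\sum_s y_sy_s^\top\Big)<D/2.$$

If $x$ is a top right singular vector of $P$, then $\|Pv\|\ge\|P\|\,|\langle x,v\rangle|$. The variable $|\langle x,v\rangle|^2$ is $\mathrm{Beta}(1,d-1)$, or equals one when $d=1$. Its expected negative logarithm is $\sum_{j<d}1/j\le D$. Hence $-\log\|Pv\|$ has mean at most $D$. It is nonnegative because each factor of $P$ is a contraction. Markov's inequality gives (i).

(ii) Fix a seed with $|\zeta|\le3$. For $y\ne0$, one step of (3) is

$$v'=v-\big(1-e^{-\alpha(1+\mathrm i\zeta)\|y\|^2}\big)\frac{y^\top v}{\|y\|^2}\,y .$$

We have $1-e^{-x}\ge x/2$ on $[0,1]$, and $|1-e^{-z}|\le|z|$ when $\operatorname{Re}z\ge0$. Therefore

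$$\|v'\|^2\le\|v\|^2-\alpha|y^\top v|^2,\qquad\|v'-v\|\le|y^\top v|/w .$$

Consider $w$ successive steps $v_0,\dots,v_w$, and put $Q=\sum_s|y_s^\top v_{s-1}|^2$. Then $\|v_s-v_0\|\le\sqrt{Q/w}$, so the triangle inequality gives $\sum_s|y_s^\top v_0|^2\le4Q$. Thus

$$\|v_w\|^2\le\|v_0\|^2-\frac\alpha4\sum_s|y_s^\top v_0|^2 .$$

Apply Assumption 1 to the real and imaginary parts of $v_0$. Every $w$ steps multiply the conditional expected squared norm by at most $1-1/(16\kappa)$. A window has $\hat\kappa D$ such groups, so its final expected squared norm is at most $e^{-40D}$. The failure probability is at most $e^{-8D}+\Pr(|\zeta|>3)<1/16$. ∎

### A.2 The good event

Number the pulls of an epoch by $s=1,2,\dots$. Let $e_s=(z_k-\theta_k)/\sigma$ after pull $s$, and put $u_s=y_s^\top e_{s-1}$. Update (2) reads $e_s=e_{s-1}-\eta g_sy_s$, where $|g_s|\le1$. Let $\bar g_s$ be the conditional mean of $g_s$ just before the reward. Lemma 1 gives

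$$|\bar g_s|\le2|u_s|,\qquad\text{and}\qquad u_s\bar g_s\ge\tfrac25u_s^2\ \text{ if }\gamma_\star\le\sigma,\ |u_s|\le1.\tag{5}$$

Set $U_s=\sum_{r\le s}u_r^2$ and $M_s=\sum_{r\le s}u_r(g_r-\bar g_r)$. By Hoeffding's lemma, $\cosh(M_s/64)e^{-U_s/8192}$ is a nonnegative supermartingale starting at one. Let $Z\ge0$ be the logarithm of its maximum over the executed part of the epoch. Ville's inequality and $\cosh x\ge e^{|x|}/2$ give

$$\Pr(Z\ge x)\le e^{-x},\qquad |M_s|\le U_s/128+64Z+45.\tag{6}$$

Let $\Omega$ be the event that the following hold through round $T$.

- **(E1)** Every epoch has $Z\le5\ell$.
- **(E2)** In every window, all partial sums of $(g_s-\bar g_s)y_s$ have norm at most $\sqrt{40m\ell}$.
- **(E3)** Every completed $\mathrm{Test}(x)$ fails if $x\le\gamma_\star$, and passes if $x\ge8\gamma_\star$ and $\|z_1-\theta_1\|\le x/2$.
- **(E4)** Every accepted epoch is rich.

At most $T$ epochs, $T$ windows and $T$ tests are started, each at a stopping time. By (6), (E1) fails with probability at most $Te^{-5\ell}$.

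A Euclidean martingale with $m$ increments of norm at most $2$ reaches norm $x$ with probability at most $2e^{-x^2/(8m)}$ [Pinelis, 1994, Theorem 3.5]. So (E2) fails with probability at most $2Te^{-5\ell}$.

In the first case of (E3), each residual lies in $[-x,x]$ with conditional probability at most $1/2$. In the second, this probability is at least $\frac2\pi\arctan4>5/6$. By Azuma–Hoeffding, (E3) fails with probability at most $Te^{-n_0/18}\le Te^{-5\ell}$.

For (E4), draw separate seeds in advance for each tuple $(k,\tau,n,\hat\kappa)$ describing a possible epoch on pulls $\tau+1,\dots,\tau+n$ of arm $k$. At most $KT^3$ tuples can be completed by round $T$. A tuple's seeds cannot affect any action until after pull $\tau+n$, so they are independent of the arm's observations through that pull. Its verdict is defined whether or not the policy executes this epoch.

Let $N=n/m\ge10^8\ell$. If an epoch that is not rich is accepted, it has more than $N/2$ non-rich windows, and more than half of these pass. By Lemma 2(i) and Hoeffding's inequality, this has probability at most $e^{-N/15}\le e^{-6\ell}$. Altogether,

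$$\Pr(\Omega^c)\le4Te^{-5\ell}+KT^3e^{-6\ell}\le\delta/10 .$$

### A.3 One epoch, and the warm-up

**Lemma 3.** *On $\Omega$, consider an epoch with $\gamma_\star\le\sigma$ and $\|e_0\|\le1/4$. Put $V_s=\|e_s\|^2/\eta$ and $W=V_0+256(Z+\hat\kappa)$. Throughout the epoch,*

$$V_s+U_s/2\le W\le1/\eta.\tag{7}$$

*If the epoch is completed and rich, then*

$$V_n\le V_0/8+400(Z+\hat\kappa),\qquad\|e_n\|\le1/8.\tag{8}$$

*Proof.* Since $n\ge n_0$, we have $\eta m\ell\le112\cdot10^{-8}$. By (E1), $Z+\hat\kappa\le6m\ell$. Hence

$$400\eta(Z+\hat\kappa)\le1/128,\tag{9}$$

which implies $\eta W\le1$.

Expanding the square gives $V_s\le V_{s-1}-2g_su_s+\eta$. If (7) holds before step $s$, then $|u_1|,\dots,|u_s|\le1$. By (5) and (6),

$$V_s\le V_0-\tfrac45U_s+2|M_s|+112\hat\kappa\le W-U_s/2 .$$

This proves (7) by induction.

Let $a(s)$ be the number of pulls of the epoch preceding the window that contains $s$. Let $U'$ be the sum of $u_r^2$ over this window. By (5), (E2) and Cauchy–Schwarz,

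$$\|e_{s-1}-e_{a(s)}\|\le\eta\big(2\sqrt{mU'}+\sqrt{40m\ell}\big).$$

Consequently

$$\sum_{s\le n}(y_s^\top e_{a(s)})^2\le2U_n+16\eta^2m^2U_n+160\eta^2nm\ell\le3U_n+\hat\kappa\le7W .$$

Let $a$ be the window start with the smallest $\|e_a\|$. In a rich epoch, the left side is at least $(n/\hat\kappa)\|e_a\|^2=112V_a$. So $V_a\le W/16$.

Sum the one-step inequality from $a$ to $n$ and discard its nonpositive drift. Using (6) and (7),

$$V_n\le V_a+2|M_n-M_a|+112\hat\kappa\le W/8+256Z+180+112\hat\kappa .$$

This implies the first part of (8). By (9), $\|e_n\|^2\le1/128+1/128$, which is the second part. ∎

We check that on $\Omega$ the lemma applies to every epoch. By (E3), step 2 of the algorithm ends with $\gamma_\star\le\sigma\le\max\{2B,16\gamma_\star\}$. At that point $\|\theta_k\|/\sigma\le1/4$. Every accepted epoch is rich and leaves error at most $\sigma/8$. Halving $\sigma$ therefore preserves $\|e_0\|\le1/4$, and by (E3) it also preserves $\gamma_\star\le\sigma$. A rejected epoch ends the run.

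The warm-up ends when $\mathrm{Test}(\sigma/2)$ fails. By (E3), the main phase has

$$\gamma_\star\le\sigma\le16\gamma_\star.\tag{10}$$

There are $\mathcal O(J_\star)$ doublings and halvings. Steps 2 and 3 thus contribute regret $\lesssim BKn_0J_\star$.

### A.4 Error in excess of the bonus

Fix a run and abbreviate $\Psi=\Psi(\hat\kappa)$. In its main phase, let $u(t)$ and $b(t)$ be the normalized prediction error and the bonus of the arm played at round $t$. Define

$$\mathcal L=\sum_t\big(|u(t)|-b(t)\big)_+^2 .$$

**Lemma 4.** *On $\Omega$, outside an event of probability $e^{-\Psi-3}$, we have $\mathcal L\lesssim\Psi$.*

*Proof. Step 1 (joint concentration).* Let $Z_{k,j}$ be the variable $Z$ of main-phase epoch $j$ of arm $k$, or zero if that epoch never starts. Set

$$x_j=\log K+|\log_2\rho_j|,\qquad\Xi=\sum_{k,j}(Z_{k,j}-x_j)_+ .$$

Choose finitely many epochs and levels $t_i\ge0$. Freeze the supermartingale of epoch $i$ once it reaches $e^{t_i}$. At most one of these processes moves in any round, so their product is a supermartingale. Hence

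$$\Pr(Z_i\ge t_i\text{ for all }i)\le e^{-\sum_i t_i}.$$

Write $e^{(Z-x)_+/2}=1+\int_x^\infty\frac12e^{(t-x)/2}\mathbf 1\{Z\ge t\}\,dt$ and expand the product over epochs. This gives

$$\mathbb Ee^{\Xi/2}\le\prod_{k,j}(1+e^{-x_j})\le\exp\Big(\sum_je^{-|\log_2\rho_j|}\Big)\le e^4 .$$

So $\Xi\le2\Psi+14$ except with probability $e^{-\Psi-3}$.

*Step 2 (one arm).* Let $V^j$ and $W_j$ be the values of $V_0$ and $W$ in epoch $j$ of a fixed arm, and let $\eta_j$ be its step size. The step size halves between epochs, so (8) gives $V^{j+1}\le V^j/4+800(Z_j+\hat\kappa)$. Unroll this and use $x_i\le x_j+j-i$ for $i\le j$. With $C_0=6000$,

$$W_j\le4^{-j}V^0+C_0(\hat\kappa+x_j+Y_j),\qquad Y_j=\sum_{i\le j}4^{i-j}(Z_i-x_i)_+ .$$

Put $a=\Psi/\hat\kappa\ge\max\{1,\log K\}$ and $\omega_j=\max\{\rho_j,\rho_j^{-1/2}\}$. Then $x_j\le3a\omega_j$. Since $V^0\le1/(16\eta_0)$,

$$h_j:=\frac{b_j^2}{\eta_j}\ge\frac{4^{-j}}{\eta_0}+\frac{3000^2}{112}a\omega_j\ge2\cdot4^{-j}V^0+10C_0a\omega_j .$$

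If $W_j\le h_j$, then (7) gives $|u_s|\le b_j$ throughout the epoch, which contributes nothing to $\mathcal L$. Otherwise, again by (7), it contributes at most

$$2W_j\le4(W_j-h_j/2)\le4C_0\big(\hat\kappa\,\mathbf 1\{2a\omega_j<\hat\kappa\}+Y_j\big).$$

*Step 3 (summation).* Over all arms and epochs, the $Y_j$ sum to at most $4\Xi/3$. If $K\ge\hat\kappa$, then $a\ge\hat\kappa\log2$, and all the indicators vanish. If $K<\hat\kappa$, then $2a\ge K$, so a nonzero indicator requires $\omega_j<\hat\kappa/K$. This holds for $\lesssim\log(1+\hat\kappa/K)$ values of $j$. In both cases,

$$\mathcal L\lesssim K\hat\kappa\log(1+\hat\kappa/K)+\Xi\lesssim\Psi.\qquad∎$$

### A.5 Proof of Proposition 1

Consider a main-phase round on $\Omega$, and let $*$ denote an optimal arm. Put

$$\nu_k=y_{k,t}^\top\theta_k,\qquad\Delta_k=(f_{k^\circ}-f_k)/\sigma,\qquad a_k=\min\{1,(\nu_k-f_k)_+/\sigma\}.$$

By (7), every arm has error at most $\sigma$. Each $\nu_k$ lies in the clipping interval. Hence the truncation at one is inactive, and

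$$a_{k_t}\le(|u(t)|-b(t))_+,\qquad\frac{f_{k_t}-\nu_{k_t}}\sigma\le2b(t)+(|u(t)|-b(t))_+ .$$

Every arm satisfies $1/p_k\le K+\Delta_k/\lambda$, and $\sum_kp_k\Delta_k\le K\lambda$. By the arithmetic–geometric mean inequality,

$$a_*\le\frac\lambda{p_*}+\frac{p_*a_*^2}{4\lambda}\le K\lambda+\Delta_*+\frac1{4\lambda}\sum_kp_ka_k^2 .$$

Since $(\nu_*-\nu_{k_t})/\sigma\le a_*-\Delta_*+\Delta_{k_t}+(f_{k_t}-\nu_{k_t})/\sigma$, we obtain

$$\frac{\nu_*-\nu_{k_t}}\sigma\le K\lambda+\Delta_{k_t}+\frac1{4\lambda}\sum_kp_ka_k^2+2b(t)+(|u(t)|-b(t))_+.\tag{11}$$

Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Conditionally, $\mathbb Ee^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$. So each of

$$\sum X_t\le2\sum\bar X_t+x,\qquad\sum\bar X_t\le2\sum X_t+2x$$

fails with probability at most $e^{-x}$. Take $x=\Psi+3$. Apply the first inequality to $\sigma\Delta_{k_t}/B$ and the second to $a_{k_t}^2$, both set to zero outside this main phase. Summing (11), the regret of the phase is at most

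$$\sigma\Big(3KT\lambda+\frac{\mathcal L+\Psi+3}{2\lambda}+2\sum_tb(t)+\sqrt{T\mathcal L}\Big)+B(\Psi+3).$$

An arm spends at most $n_j$ pulls in epoch $j$, so

$$\sum_tb(t)\le Kn_0\sum_j2^{-j/2}+3000\sqrt{KT\Psi}\Big(1+\sum_{j:\rho_j<1}\rho_j^{1/4}\Big)\lesssim Kn_0+\sqrt{KT\Psi}.$$

Now use Lemma 4, (10), the bound $\Psi+3\lesssim Kn_0$, and the warm-up cost. This gives the claimed regret.

Run number $i\ge0$ has $\Psi\ge2^i\log(1/\delta)$, because $\Psi(2x)\ge2\Psi(x)$. The total failure probability is at most $\delta/10+3e^{-3}\sum_i\delta^{2^i}\le\delta/2$. ∎

### A.6 Proof of Theorem 1

Consider a tuple from Appendix A.2 with $\hat\kappa\ge640\kappa$. By Lemma 2(ii), each of its $N$ windows fails with probability at most $1/16$, given the arm's earlier observations and the tuple's earlier seeds. Azuma–Hoeffding bounds its rejection probability by $e^{-2N(3/16)^2}\le e^{-6\ell}$. By a union bound, with probability at least $1-\delta/2$ no such epoch is rejected.

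On this event, all guesses are at most $\bar\kappa=\max\{\kappa_0,1280\kappa\}$, where $\kappa_0$ is the first guess. The minimality of $\kappa_0$, together with $\Psi(x)\ge x$ and $\Psi(2x)\le4\Psi(x)$ for $x\ge1$, gives

$$\bar\kappa\lesssim\kappa+\log(1/\delta),\qquad\Psi(\bar\kappa)\lesssim\Psi(\kappa)+\log(1/\delta).$$

Both terms in Proposition 1 grow at least geometrically with the run number. Their sum is therefore within a numerical factor of their value at $\bar\kappa$. Substituting $n_0=10^8\bar\kappa^2wD\ell$ proves the theorem. ∎

## B Lower-Bound Proofs

Notation in this appendix is local. We use the identity [Anonymous, 2026, Lemma 2]

$$\mathrm{KL}\big(\mathrm{Cauchy}(a,\gamma_\star)\,\|\,\mathrm{Cauchy}(a+h,\gamma_\star)\big)=\log\Big(1+\frac{h^2}{4\gamma_\star^2}\Big)\le\frac{h^2}{4\gamma_\star^2}.\tag{12}$$

### B.1 Environments that excite every policy

Set $\epsilon=10^{-3}$, $p=d-1$ and $K'=K-1$. Contexts have the form $(x_0,x)/\sqrt2$, with $x_0\in\{0,1\}$, $x\in\mathbb R^p$ and $\|x\|\le1$. A *probe* has $x_0=1$ and $x$ uniform on the signed coordinate vectors. Its second-moment matrix is at least $I/(2p)$. An *ordinary* context has $x_0=0$.

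Fix a gap $\Delta$, which will tend to zero as $T\to\infty$. Arm $K$ has parameter $\sqrt2(\Delta,0)$ and always shows a probe, redrawn after each of its pulls. Its location is always $\Delta$.

Each arm $k<K$ has parameter $\sqrt2(S/2,\vartheta_k)$. Initially, and after each of its pulls, with probability $\epsilon$ it draws a fresh probe and shows it until its next pull. Otherwise it shows ordinary contexts.

Under any policy, the next pulled context of each arm has conditional second moment at least $\epsilon I/(2p)\succeq I/\kappa$. Thus Assumption 1 holds with $w=1$. For $T\ge K$, arms $k<K$ draw at most $2\epsilon T$ probes in expectation.

We draw the $\vartheta_k$ from a prior and divide time into blocks. A block has a deterministic length $H$ and a designated set of $g$ arms. Ordinary contexts are fixed during the block. Let $\mathcal G$ contain the preceding history, these contexts and the current probes. We require the following.

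- **(B1)** There is a $\mathcal G$-measurable set $\mathcal E$ of *eligible* designated arms. Given $\mathcal G$, each is *marked* with probability $\pi=1/(2g)$, and no other arm is marked. The pairs (parameter, mark) are conditionally independent across arms.
- **(B2)** For $k\in\mathcal E$, the conditional laws of $\vartheta_k$ when marked and when unmarked admit a coupling with mean squared distance $\varsigma_k^2$. These satisfy $H\,\mathbb E\sum_{k\in\mathcal E}\varsigma_k^2\le\epsilon^2g^2\gamma_\star^2$.
- **(B3)** With probability at least $1-\epsilon$ the block is *clean*: all $\|\vartheta_k\|\le S/4$, marked arms have ordinary location at least $2\Delta$, and the other arms $k<K$ have ordinary location at most $\Delta/2$.
- **(B4)** The blocks cover at least $T/2$ rounds, and the length-weighted average of $\mathbb E|\mathcal E|/g$ is at least $1/4$.

**Lemma 5.** *Suppose (B1)–(B4) hold, $T\ge K$ and $\Delta\le S/8$. Then, for some parameters of norm at most $S$, the regret is at least $T\Delta/320$ with probability at least $1/160$.*

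*Proof.* In one block, let $N_k$ count the pulls of arm $k$. Let $N_*$ count pulls of marked arms and $Q$ pulls of unmarked arms $k<K$. Let $P$ count probe pulls of arms $k<K$, and let $I$ indicate that some arm is marked.

If the block is clean, let $X$ count its rounds with regret at least $\Delta/2$. Otherwise put $X=0$. In a clean block, every ordinary pull of an unmarked arm is counted. Every pull of arm $K$ is also counted when $I=1$, since a marked arm has location at least $2\Delta$ even while showing a probe. Thus $X\ge Q-P$ and $X\ge HI-N_*-P$. In all cases,

$$X\ge\tfrac12(Q+HI-N_*)-P-H\,\mathbf 1\{\text{not clean}\}.\tag{13}$$

For $k\in\mathcal E$, put $q_k=\mathbb E[N_k\mid\mathcal G,\ k\text{ unmarked}]$. Then

$$\sum_kq_k\le\frac{\mathbb E[Q\mid\mathcal G]}{1-\pi}\le2H.$$

Couple the marked and unmarked values of $\vartheta_k$, keeping the other parameters equal. For each realized pair, apply the chain rule, (12) and Pinsker's inequality to the block's transcript. Averaging with Cauchy–Schwarz gives

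$$\mathbb E[N_k\mid\mathcal G,\ k\text{ marked}]\le q_k+H\sqrt{q_k\varsigma_k^2/(8\gamma_\star^2)} .$$

Multiply by $\pi\le1/2$ and sum over $k$. By Cauchy–Schwarz and (B2), $\mathbb EN_*\le\mathbb EQ+\epsilon H/4$. Also,

$$\mathbb E[I\mid\mathcal G]=1-(1-\pi)^{|\mathcal E|}\ge|\mathcal E|/(4g).$$

Summing (13) over blocks yields

$$\mathbb E\sum X\ge\frac T2\Big(\frac1{32}-\frac{9\epsilon}8\Big)-2\epsilon T\ge\frac T{80}.$$

Since $\sum X\le T$, we get $\Pr(\sum X\ge T/160)\ge1/160$. The same holds conditionally on some value of the parameters. That value satisfies the norm bounds, since otherwise no block is clean. ∎

### B.2 Hiding a direction

This construction adapts the posterior-sampling idea of Jin [2026]. Let $C_1$ be a large numerical constant, and suppose $p\ge C_1\log K$. Put

$$q=\min\{p,\lceil C_1\sqrt K\rceil\},\qquad G=\lfloor p/q\rfloor,\qquad M=\Big\lceil\frac{q^2}{16C_1^2}\Big\rceil,$$

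$$s^2=\frac{\epsilon^2\gamma_\star^2GqK'}{64C_1^2T},\qquad\Delta=\frac{s\sqrt q}4 .$$

Choose $G$ disjoint groups of $q$ coordinates. On these, the entries of all the $\vartheta_k$ are independent $N(0,s^2)$ variables. The remaining entries vanish. Phase $i\le G$ uses group $i$ and has $M$ blocks of length $H=\lfloor T/(GM)\rfloor$. All $g=K'$ arms are designated.

Represent the noise as $\xi_t=\gamma_\star\chi_t'/|\chi_t|$ with independent standard normal variables. The environment can sample $\chi_t$ from its conditional law after the reward. Include in $\mathcal G$ the marks and the $\chi_t$ of earlier blocks.

Let $x_t^{(i)}$ be the group-$i$ part of the vector $x$ pulled at round $t$. An arm is eligible in a block of phase $i$ if it has not been marked in this phase and its earlier pulls satisfy

$$\gamma_\star^{-2}\sum_t\chi_t^2\|x_t^{(i)}\|^2\le q/s^2.\tag{14}$$

Every reward, and every context defined below, involves at most one group of one arm's parameter. The posterior therefore factorizes over arms and groups. Contexts of unmarked arms carry no further information about the parameters, and rewards are Gaussian given the $\chi_t$.

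Before the new contexts are drawn, an eligible arm thus has $\vartheta_k^{(i)}\sim N(\nu,\Sigma)$, where

$$\Sigma^{-1}=s^{-2}I+\gamma_\star^{-2}\sum_t\chi_t^2x_t^{(i)}x_t^{(i)\top}.$$

In particular, $\Sigma\preceq s^2I$ and $\operatorname{tr}\Sigma\ge q^2/\operatorname{tr}\Sigma^{-1}\ge qs^2/2$.

Mark each eligible arm independently with probability $\pi$. If it is marked, set $\zeta=\vartheta_k^{(i)}-\nu$. Otherwise draw $\zeta\sim N(0,\Sigma)$ independently. Its ordinary context has $x=\Pi\zeta/\|\Pi\zeta\|$, supported on group $i$, where $\Pi$ projects onto $\nu^\perp$. Ineligible arms have $x=0$.

*(B1).* The law of $x$ does not depend on the mark, so observing it leaves the marking probability unchanged.

*(B2).* Couple the other groups identically and group $i$ independently. Averaging over $x$ gives mean squared distance at most $4qs^2$. Our parameter choices give $4qs^2H\le\epsilon^2K'\gamma_\star^2$.

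*(B3).* A marked arm has location $\|\Pi\zeta\|$. Its square has mean at least $(q/2-1)s^2$ and variance at most $2qs^4$. By Chebyshev's inequality, the location is below $2\Delta$ with probability $\mathcal O(1/q)$. The expected number of marked arms is at most $1/2$.

Given its context, an unmarked eligible arm has a centered Gaussian location with variance at most $s^2$. This exceeds $\Delta/2$ with probability at most $e^{-q/128}$. The norm bounds fail with probability $o(1)$ as $T\to\infty$. The block is therefore unclean with probability at most $\mathcal O(1/q)+Ke^{-q/128}+o(1)$. Since $q\ge C_1\log K$, this is below $\epsilon$ for large $C_1$ and $T$.

*(B4).* We have $M-1\le K'/2$, so at most $K'/4$ arms have been marked earlier in the phase, in expectation. Counting ordinary pulls and probes over arms $k<K$,

$$\mathbb E\sum_t\chi_t^2\|x_t^{(i)}\|^2\le T/G+2\epsilon Tq/p\le2T/G.$$

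The expected number of arms violating (14) is at most $2Ts^2/(Gq\gamma_\star^2)\le K'/4$. Hence $\mathbb E|\mathcal E|\ge K'/2$. For large $T$ the blocks cover at least $T/2$ rounds.

Lemma 5 gives, with probability at least $1/160$,

$$R_{\rm loc}(T)\gtrsim\gamma_\star\sqrt{KT\,p\min\{p,\sqrt K\}}.\tag{15}$$

### B.3 Reusing a coordinate

Suppose $K'\ge64$. Put $J=\lfloor\log_{64}K'\rfloor$, $K_0=64^J$, and

$$h^2=\epsilon^2\gamma_\star^2pJK_0/T,\qquad\Delta=h/2 .$$

For $k\le K_0$, the entries $\vartheta_{k,i}$ are independent and uniform on $\{0,h\}$. The remaining $\vartheta_k$ vanish.

Phase $i\le p$ uses coordinate $i$ and has levels $j=1,\dots,J$. At level $j$, partition the first $K_0$ arms into sets of size $g_j=64^j$. Each set is designated for one block of length $g_j\lfloor T/(pJK_0)\rfloor$. Undesignated arms have $x=0$.

Let $o_j=1/(2g_j-1)$. For a designated arm, let $o$ be the posterior odds that $\vartheta_{k,i}=h$, just before its ordinary context is chosen.

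- If $o<o_j$, set $x=0$.
- If $o\ge o_j$ and $\vartheta_{k,i}=0$, let $x$ be the $i$-th coordinate vector.
- If $o\ge o_j$ and $\vartheta_{k,i}=h$, use that vector with probability $o_j/o$, and zero otherwise.

An arm is eligible if $x\ne0$, and marked if also $\vartheta_{k,i}=h$. The posterior factorizes over pairs $(k,i)$. By Bayes' rule an eligible arm has odds exactly $o_j$, which gives (B1). Condition (B2) holds with $\varsigma_k=h$. For large $T$, all blocks are clean and they cover at least $T/2$ rounds.

It remains to count eligible arms. Fix $(k,i)$ and condition on $\vartheta_{k,i}=0$, writing $\mathbb E_0$ for expectation. Consider the rewards involving this entry between the starts of the arm's blocks at levels $j-1$ and $j$, starting from round one when $j=1$. Let $Y_j$ be their log-likelihood ratio for $0$ against $h$.

Let $D_j=(\log(o_j/o))_+$ at level $j$, with $D_0=0$ and $o_0=1$. The arm is ineligible exactly when $D_j>0$. After its context is chosen, its odds are $o_je^{-D_j}$. Since $o_{j-1}/o_j\ge64$,

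$$D_j\le(D_{j-1}+Y_j-\log64)_+ .$$

It follows that $4\cdot\mathbf 1\{D_j>0\}\le D_{j-1}-D_j+(Y_j)_+$. Summing over $j$,

$$4\,\#\{j:D_j>0\}\le\sum_j(Y_j)_+ .$$

Since $\mathbb E_0e^{-Y_j}=1$, we have $\mathbb E_0(Y_j)_+\le\mathbb E_0Y_j+1$. Each reward involves at most one pair $(k,i)$. Conditioning on $\vartheta_{k,i}=0$ at most doubles the expected number involving that pair. By (12),

$$\sum_{k,i}\mathbb E_0\sum_j(Y_j)_+\le\frac{Th^2}{2\gamma_\star^2}+pK_0J\le2pK_0J .$$

Thus a zero entry is eligible at half of its levels or more, on average. Each entry is zero with probability $1/2$, which proves (B4). Lemma 5 gives, with probability at least $1/160$,

$$R_{\rm loc}(T)\gtrsim\gamma_\star\sqrt{KT\,p\log K}.\tag{16}$$

### B.4 Proof of Theorem 2

If $p\ge C_1\log K$, use (15) and note that $\min\{p,\sqrt K\}\ge\log K$. Otherwise $K'\ge64$, provided the constant $C$ in the theorem is large enough. Then use (16) and note that $p\log K\gtrsim p^2$. Since $p\gtrsim\kappa$ and $\delta<1/160$, this gives the first two terms of the bound.

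For the confidence term, let every arm always show a probe, redrawn after each of its pulls. Parameters $\sqrt2(v_k,0)$ give constant locations $v_k$. Put

$$\Delta^2=\frac{\gamma_\star^2K'}T\log\frac1{8\delta}.$$

In the first instance, $v_K=\Delta$ and all other locations vanish. Some arm $k<K$ has at most $T/K'$ expected pulls. In the second instance, raise its location to $2\Delta$. Both instances are admissible for large $T$.

By (12), the laws $\mathbb P,\mathbb P'$ of the two interactions have divergence at most $\log(1/(8\delta))$. Let $F$ be the event that arm $K$ is pulled at most $T/2$ times. The Bretagnolle–Huber inequality gives

$$\mathbb P(F)+\mathbb P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}\ge4\delta .$$

In one of the instances, the regret is therefore at least $T\Delta/2\gtrsim\gamma_\star\sqrt{KT\log(1/\delta)}$ with probability at least $2\delta$. Choosing the construction with the larger bound proves the theorem. ∎
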